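\documentclass[a4paper]{article}

\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ee}{\mathbf{e}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\lh}{\hat{\ell}}
\newcommand{\Lh}{\hat{L}}
\newcommand{\Fb}{\overline{F}}

\title{\textbf{Both Tails Matter: Sharp Guarantees for Perturbation Algorithms in Adversarial Multi-armed Bandits}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret bounds for follow the perturbed leader (FTPL) in the adversarial multi-armed bandit problem usually rest on a condition on the right tail of the perturbation. Li and Tewari showed that a bounded generalized hazard rate with parameter $\alpha$ gives regret of order $T^{1/(2-\alpha)}$ in $T$ rounds. For bounded densities we lower this exponent to $(1+2\alpha)/(2+3\alpha)$ and prove that the new exponent is optimal. Every distribution with a bounded density and a finite mean turns out to have regret of order at most $T^{3/5}$, with no hazard rate condition. For the uniform distribution and $N$ arms, we replace the bound $O((NT)^{2/3})$ by the exact rate $(NT)^{3/5}+N\sqrt{T}$, valid for $T\ge N^2(\log^*N)^4$. The upper bounds come from a two-sided hazard rate, in which the left tail affects the exponent as much as the right tail does. Finally, we determine all distributions, discrete ones included, that give sublinear regret. The only ones that fail are those with an atom at each end of a bounded support.
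\end{abstract}
Keywords: online learning, multi-armed bandits, follow the perturbed leader, hazard rate, regret lower bounds

\section{Introduction}

Follow the Perturbed Leader (FTPL) adds random noise to the past performance of each action and plays the action that then looks best. The method goes back to \citet{Hannan57}, who used uniform noise, and to \citet{KV05}. It can be viewed as a gradient algorithm for a randomly smoothed potential \citep{ALST14}. This view lets us ask how the regret depends on the distribution of the noise.

The question is most delicate under partial information. In the adversarial multi-armed bandit problem of \citet{Auer02}, the minimax regret with $N$ arms and $T$ rounds is of order $\sqrt{NT}$ \citep{AB09}. The learner has to rely on importance weighted estimates, which can be very large, and the perturbation has to absorb them. \citet{ALT15} showed that a bounded hazard rate is enough for regret of order $\sqrt T$.

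\citet{LT18} went beyond that condition. Their main theorem gives regret of order $(NT)^{1/(2-\alpha)}$ when a \emph{generalized} hazard rate with parameter $\alpha\in[0,1)$ is bounded, and it yields near optimal regret for the Gaussian. By a separate argument they proved a bound of $3(NT)^{2/3}$ for the uniform distribution, and an $o(T)$ bound for all bounded densities with bounded support. They left open what happens with discrete perturbations such as the Bernoulli.

Later work has concentrated on heavy tails. \citet{KT19} conjectured that an optimal perturbation is of Fr\'echet type. \citet{HIT23} proved that a Fr\'echet perturbation attains $O(\sqrt{NT})$, and \citet{LHIO24,LHIO25} extended this to large Fr\'echet-type families. \citet{Wei26} obtained $\widetilde O(\sqrt T)$ regret in linear bandits with perturbations that adapt to the data. These papers identify good perturbations. To our knowledge, the bounds of \citet{LT18} remain the best published guarantees for general fixed perturbations with an unbounded hazard rate. Is the exponent $1/(2-\alpha)$ correct? Must the regret approach $T$ as the right tail gets lighter? Which distributions work at all? We answer these three questions.

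First, we introduce a \emph{two-sided hazard rate}, with a parameter $\alpha$ for the right tail and a parameter $\beta$ for the left tail. If it is bounded, the regret grows at most like $T^\theta$ (Theorem~\ref{thm:master}), where
\[
\theta=\frac{\alpha+\beta+\alpha\beta}{2\alpha+2\beta+\alpha\beta}\in\Big[\frac12,\frac35\Big].
\]
For bounded densities, this lowers the exponent of \citet{LT18} from $1/(2-\alpha)$ to $(1+2\alpha)/(2+3\alpha)$ for every $\alpha\in(0,1)$ (Corollary~\ref{cor:generalized}). The old exponent tends to $1$ as $\alpha\to1$, while the new one tends to $3/5$. In fact, a $T^{3/5}$ bound holds for \emph{every} bounded density with a finite mean (Corollary~\ref{cor:universal}).

Second, we prove lower bounds that hold for every choice of the scale of the perturbation. The exponent $\theta$ is optimal for all $\alpha,\beta\in(0,1]$, and $(1+2\alpha)/(2+3\alpha)$ is optimal within the class studied by \citet{LT18} (Corollary~\ref{cor:optimal}). For the uniform distribution we find the dependence on $N$ as well (Corollary~\ref{cor:uniform}).

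Finally, we drop all assumptions on the distribution. Sublinear regret is achievable unless the support is bounded and has an atom at each end (Theorem~\ref{thm:all}). Thus Bernoulli perturbations incur linear regret, while geometric and Poisson perturbations do not. The positive part is special to bandit feedback. With full information, any atom leads to linear regret.

Several of our ingredients come from earlier work. The regret decomposition is that of \citet{ALT15} and \citet{LT18}, and the latter paper also splits the divergence penalty at a quantile. \citet{LHIO25} noticed that the left tail affects the stability of Fr\'echet-type perturbations. Anti-concentration of random sums was used to analyze full information algorithms by \citet{DLN13} and \citet{LT18b}. Our Lemma~\ref{lem:smallball} is a weighted variant of the martingale estimates of \citet{GPZ14} and \citet{AZ16}.

\section{Follow the Perturbed Leader with Bandit Feedback}

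An oblivious adversary fixes loss vectors $\ell_1,\dots,\ell_T\in[0,1]^N$, where $N\ge2$. These are the negatives of the gain vectors in \citet{LT18}. In round $t$ the learner picks an arm $i_t$ and sees only $\ell_{t,i_t}$. With $L_T=\sum_t\ell_t$, the regret is
\[
\Regret_T=\sum_{t=1}^T\ell_{t,i_t}-\min_i L_{T,i}.
\]

\subsection{The Algorithm}

Let $\cD$ be a distribution on $\RR$, let $Z_1,\dots,Z_N$ be independent draws from $\cD$, and let $\eta>0$ be a scale. Given $x\in\RR^N$, the \emph{score} of arm $j$ is $X_j=\eta Z_j-x_j$. Select the arm with the largest score, breaking ties uniformly at random, and let $p_i(x)$ be the probability that arm $i$ is selected. The algorithm starts from $\Lh_0=0$ and repeats the following steps.
\begin{enumerate}
\item \textbf{Sampling:} select $i_t$ using $x=\Lh_{t-1}$ and fresh perturbations, so that $i_t$ has law $p_t=p(\Lh_{t-1})$.
\item \textbf{Estimation:} set $\lh_t=(\ell_{t,i_t}/p_{t,i_t})\,\ee_{i_t}$, where $\ee_i$ is the $i$th standard basis vector.
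\item \textbf{Update:} set $\Lh_t=\Lh_{t-1}+\lh_t$.
\end{enumerate}
This is the stochastically smoothed gradient-based prediction algorithm of \citet{ALT15} and \citet{LT18}, without modification. As in their theorems, the estimate uses the exact probability $p_{t,i_t}$. It satisfies
\begin{equation}\label{eq:mean}
\EE[\lh_{t,i}\mid i_1,\dots,i_{t-1}]=\ell_{t,i}\,\ind\{p_{t,i}>0\}.
\end{equation}
We write $R_T(\eta)$ for the supremum of $\EE\Regret_T$ over loss sequences, and $R_T^*=\inf_{\eta>0}R_T(\eta)$ for the worst-case regret at the best scale.

\subsection{Decomposition of the Regret}

The \emph{divergence penalty} of arm $i$ in round $t$ is
\[
D_{t,i}=p_{t,i}\int_0^{\ell_{t,i}/p_{t,i}}\big(p_{t,i}-p_i(\Lh_{t-1}+s\ee_i)\big)\,ds,
\]
with $D_{t,i}=0$ if $p_{t,i}=0$. Since $p_i(x+s\ee_i)$ is nonnegative and nonincreasing in $s$,
\begin{equation}\label{eq:trivial}
0\le D_{t,i}\le p_{t,i}.
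\end{equation}
The next lemma is the known decomposition, in a form that needs neither a density nor a mean.

\begin{lemma}\label{lem:decomp}
{\bf (Regret Decomposition)} For every distribution $\cD$ and every $\eta>0$,
\[
\EE\Regret_T\le\EE\min\Big\{T,\ \eta\big(\max_jZ_j-Z_1\big)\Big\}+\EE\sum_{t=1}^T\sum_{i=1}^ND_{t,i}.
\]
\end{lemma}

\begin{proof}
Let $\Psi(x)=\EE\min_j\{x_j+\eta(\max_kZ_k-Z_j)\}$. The minimum lies between $\min_jx_j$ and $\max_jx_j$. So $\Psi$ is finite and $\Psi(0)=0$. It is also concave and nondecreasing in each coordinate. For fixed $Z$, the minimum has slope $1$ in $x_i$ while $i$ has the strictly largest score, and slope $0$ afterwards. Hence $\Psi(x+s\ee_i)-\Psi(x)=\int_0^sp_i(x+r\ee_i)\,dr$, and
\[
\EE[\Psi(\Lh_t)-\Psi(\Lh_{t-1})\mid i_1,\dots,i_{t-1}]=\langle p_t,\ell_t\rangle-\sum_iD_{t,i}.
\]
The learner's expected loss therefore equals $\EE\Psi(\Lh_T)+\EE\sum_{t,i}D_{t,i}$. By Jensen's inequality and \eqref{eq:mean}, for every arm $i$,
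\[
\EE\Psi(\Lh_T)\le\Psi(L_T)\le L_{T,i}+\EE\min\Big\{T,\ \eta\big(\max_kZ_k-Z_i\big)\Big\}.\qedhere
\]
\end{proof}

When $\cD$ has a finite mean, $Q=Q(N)$ denotes any positive upper bound on $\EE\max_jZ_j-\EE Z_1$. The first term in Lemma~\ref{lem:decomp} is then at most $\eta Q$.

\subsection{The Generalized Hazard Rate and Its Limitation}

Suppose that $\cD$ has density $f$ and distribution function $F$, and write $\Fb=1-F$. For supports unbounded on the right, \citet{LT18} define $h_\alpha(z)=f(z)|z|^\alpha/\Fb(z)^{1-\alpha}$. Their main theorem (Theorem~4.2 in the arXiv version) says that if $h_\alpha$ is bounded for some $\alpha\in[0,1)$, then
\begin{equation}\label{eq:old}
R_T^*=O\big(Q\,(NT/Q)^{1/(2-\alpha)}\big).
\end{equation}
The proof fixes the scores of the competitors of arm $i$ and uses only the randomness of $Z_i$. But an arm that is far behind can also win because its competitors draw small perturbations. Taking this into account brings in the left tail.

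\section{Perturbations with Bounded Density}\label{sec:upper}

In this section we prove the main upper bound and apply it to several families of distributions.

\subsection{Two-Sided Hazard Rate}

\begin{definition}
For $\alpha\in(0,1]$ and $\beta\in[0,1]$, the two-sided hazard rate of $\cD$ is
\[
h_{\alpha,\beta}(z)=\frac{f(z)}{\Fb(z)^{1-\alpha}F(z)^{1-\beta}},\qquad 0<F(z)<1.
\]
\end{definition}

Bounds on $h_{\alpha,\beta}$ are meant almost everywhere. Note that $h_{1,1}$ is just the density. We use the parameters
\[
\rho=\frac{\alpha\beta}{\alpha+\beta},\qquad
\theta=\frac{1+\rho}{2+\rho},\qquad
\kappa=1+\sup_{0<u\le N}\big(N^\alpha u^{1-\alpha}-e^{\beta u}\big).
\]
We always have $0<\kappa\le N$. The expression in the supremum is nonpositive once $e^{\beta u}\ge N$, so for $\beta>0$ we also have
\begin{equation}\label{eq:kappa}
\kappa\le1+N^\alpha(\beta^{-1}\log N)^{1-\alpha}.
\end{equation}
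We first control the density of the best competing score.

\begin{lemma}\label{lem:max}
Suppose that $h_{\alpha,\beta}\le C$. Fix $x\in\RR^N$ and an arm $i$, and let $H(y)=\prod_{j\ne i}F(y+x_j)$. For almost every $y$ with $H(y)>0$,
\[
H'(y)\le C\big(\kappa+2H(y)^{-\beta}\big)H(y).
\]
\end{lemma}

\begin{proof}
Write $F_j=F(y+x_j)=e^{-u_j}$ and $u=\sum_ju_j$, so that $H(y)=e^{-u}$. For almost every $y$, factors with $F_j=1$ do not contribute to $H'(y)$. We omit them from the sums, and we may assume that some factor remains. Then
\[
\frac{H'(y)}{C H(y)}\le\sum_j(1-F_j)^{1-\alpha}e^{\beta u_j}
\le\sum_j(1-F_j)^{1-\alpha}+\sum_j(e^{\beta u_j}-1).
\]
The last sum is at most $e^{\beta u}-1$. Let $u'=\sum_j(1-F_j)$, which is at most $\min\{u,N\}$. By concavity and the definition of $\kappa$, the other sum is at most $N^\alpha(u')^{1-\alpha}\le\kappa+e^{\beta u}$.
\end{proof}

The rate at which $p_i$ decreases is the integral of the product of two densities, that of the score of arm $i$ and that of the best competing score. We bound the first density where the competing score is unusually low, and the second density elsewhere.

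\begin{lemma}\label{lem:slope}
{\bf (Sensitivity of the Arm Probabilities)} Suppose that $h_{\alpha,\beta}\le C$. The function $P(s)=p_i(x+s\ee_i)$ is Lipschitz, and for almost every $s$,
\[
-P'(s)\le\frac C\eta\big(3P(s)^{1-\rho}+\kappa P(s)\big).
\]
\end{lemma}

\begin{proof}
By rescaling we may take $\eta=1$. Then $H$ is the distribution function of $\max_{j\ne i}X_j$. Conditioning on this maximum, or on $X_i$, gives
\[
P(s)=\int\Fb(y+x_i+s)H'(y)\,dy=\int f(y+x_i+s)H(y)\,dy.
\]
Since $f\le C$, the first formula shows that $P$ is Lipschitz, with $-P'(s)=\int f(y+x_i+s)H'(y)\,dy$ almost everywhere.

Where $P(s)=0$, the derivative vanishes if it exists. Otherwise fix $v\in(0,1]$. The set $\{H\le v\}$ has mass $v$ under $H'(y)\,dy$. The bound $f\le C\Fb^{1-\alpha}$ and H\"older's inequality give
\[
\int_{\{H\le v\}}f(y+x_i+s)H'(y)\,dy\le CP(s)^{1-\alpha}v^\alpha.
\]
Lemma~\ref{lem:max} and the second formula for $P(s)$ give
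\[
\int_{\{H>v\}}f(y+x_i+s)H'(y)\,dy\le C(\kappa+2v^{-\beta})P(s).
\]
Choose $v=P(s)^{\alpha/(\alpha+\beta)}$. Then $P(s)^{1-\alpha}v^\alpha=v^{-\beta}P(s)=P(s)^{1-\rho}$.
\end{proof}

\begin{theorem}\label{thm:divergence}
{\bf (Divergence Penalty Control via Two-Sided Hazard Rate)} If $h_{\alpha,\beta}\le C$, then for all $t$ and $i$,
\[
D_{t,i}\le\frac32\Big(\frac C\eta\Big)^{1/(1+\rho)}+\frac{C\kappa}{2\eta}.
\]
\end{theorem}

\begin{proof}
Let $p=p_{t,i}>0$. The bound in Lemma~\ref{lem:slope} increases with $P(s)$, and $P(s)\le p$ for $s\ge0$. Therefore
\[
D_{t,i}\le p\int_0^{1/p}\frac{Cs}\eta\big(3p^{1-\rho}+\kappa p\big)\,ds=\frac{3C}{2\eta}p^{-\rho}+\frac{C\kappa}{2\eta}.
\]
This proves the claim if $p\ge(C/\eta)^{1/(1+\rho)}$. For smaller $p$, use \eqref{eq:trivial}.
\end{proof}

Our main upper bound follows by tuning the scale.

\begin{theorem}\label{thm:master}
{\bf (Regret Bound via Two-Sided Hazard Rate)} Suppose that $\cD$ has a finite mean and that $h_{\alpha,\beta}\le C$. Let
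\[
A_1=(CQ)^{1-\theta}(NT)^\theta,\qquad A_2=\sqrt{\kappa\,CQ\,NT}.
\]
With $\eta=(A_1+A_2)/Q$, we have $R_T(\eta)\le\frac52A_1+\frac32A_2$.
\end{theorem}

\begin{proof}
Combine Lemma~\ref{lem:decomp} and Theorem~\ref{thm:divergence}, using $\eta\ge A_1/Q$ and $\eta\ge A_2/Q$:
\[
R_T(\eta)\le A_1+A_2+\frac32NT\Big(\frac{CQ}{A_1}\Big)^{1/(1+\rho)}+\frac{\kappa\,CQ\,NT}{2A_2}.
\]
Since $\theta/(1+\rho)=1-\theta$, the last two terms equal $\frac32A_1$ and $\frac12A_2$.
\end{proof}

\subsection{Consequences}

\begin{corollary}\label{cor:generalized}
{\bf (Improved Bound via Generalized Hazard Rate)} Suppose that $\cD$ has a finite mean, a bounded density, and support unbounded on the right. If $h_\alpha$ is bounded for some $\alpha\in(0,1)$, then
\[
R_T^*=O\Big(Q\,(NT/Q)^{\frac{1+2\alpha}{2+3\alpha}}+\sqrt{Q\,N^{1+\alpha}(\log N)^{1-\alpha}\,T}\Big),
\]
with a constant independent of $N$ and $T$.
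\end{corollary}

\begin{proof}
We have $h_{\alpha,1}(z)\le h_\alpha(z)$ for $|z|\ge1$, and $h_{\alpha,1}(z)\le\sup f/\Fb(1)$ for $|z|<1$. Apply Theorem~\ref{thm:master} and \eqref{eq:kappa} with $\beta=1$.
\end{proof}

Both terms improve on \eqref{eq:old}. For the first, note that
\[
\frac1{2-\alpha}-\frac{1+2\alpha}{2+3\alpha}=\frac{2\alpha^2}{(2-\alpha)(2+3\alpha)}>0.
\]
For the second, \eqref{eq:old} is better than the trivial bound $T$ only when $N=O((NT/Q)^{(1-\alpha)/(2-\alpha)})$. In that range the second term is $O(Q(NT/Q)^{(1-\alpha^2/2)/(2-\alpha)}\sqrt{\log N})$.

Unlike \eqref{eq:old}, the corollary assumes a bounded density. Given that $h_\alpha$ is bounded, this excludes only a singularity at the origin, and it holds in every application in \citet{LT18}. Taking $\alpha=\beta=1$ shows that it is already enough by itself.

\begin{corollary}\label{cor:universal}
{\bf (Regret Bound for Any Bounded Density)} If $\cD$ has a finite mean and a density bounded by $C$, then
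\[
R_T^*\le\tfrac52(CQ)^{2/5}(NT)^{3/5}+\tfrac32N\sqrt{CQT}.
\]
For the uniform distribution on $[0,1]$ we may take $C=1$ and $Q=1/2$, which gives $R_T^*\le2(NT)^{3/5}+2N\sqrt T$.
\end{corollary}

Taking $\alpha=1$ and $\beta=0$ shows that a condition on the left tail alone gives the optimal dependence on $T$.

\begin{corollary}\label{cor:reversed}
{\bf (Regret Bound via Reversed Hazard Rate)} If $\cD$ has a finite mean and $f\le CF$, then $R_T^*\le4N\sqrt{CQT}$.
\end{corollary}

For example, the negative of a standard exponential variable has $C=Q=1$. Its regret is at most $4N\sqrt T$, although its hazard rate blows up at a finite endpoint.

The theorem also covers the Gaussian, for which \citet{LT18} obtained $O(\sqrt{NT\log N}\log T)$. The short calculation is in the appendix.

\begin{corollary}\label{cor:gaussian}
{\bf (Gaussian Perturbation)} For the standard Gaussian and $T\ge N$, we have $R_T^*=O\big(\sqrt{NT}\,(\log N\log T)^{1/4}\big)$.
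\end{corollary}

\section{Perturbations with Bounded Support}\label{sec:lower}

We now show that the exponents above belong to the algorithm and cannot be reduced by a better analysis. All of our lower bounds use constant losses. For $\Delta\in(0,1]$, the \emph{instance with gap $\Delta$} has $\ell_{t,1}=1-\Delta$ and $\ell_{t,i}=1$ for $i\ge2$. Let $n_i$ be the number of plays of arm $i$, and set
\[
q_t=1-p_{t,1},\qquad B=\EE[T-n_1]=\sum_{t=1}^T\EE q_t.
\]
The expected regret on this instance is $\Delta B$.

\begin{lemma}\label{lem:basic}
For every distribution $\cD$ and every $\eta>0$, the following hold.
\begin{enumerate}
\item[(a)] $R_T(\eta)\ge1/2$.
\item[(b)] $R_T(\eta)\ge\frac18\,\PP(Z_2-Z_1>1/2)\min\{T,\eta\}$.
\item[(c)] On the instance with gap $\Delta$, if all the sampled perturbations lie in $[0,1]$, then
\[
\min_{i\ge2}\Lh_{T,i}\ge(1-\Delta)(n_1-1)-\eta.
\]
\end{enumerate}
\end{lemma}

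\begin{proof}
For (a) and (b), take $\Delta=1$. By symmetry $q_1=1-1/N$, which gives (a). Next, $\Lh_{t,1}=0$ for all $t$. If $t-1\le\eta/4$, then \eqref{eq:mean} and Markov's inequality give $\Lh_{t-1,2}\le\eta/2$ with probability at least $1/2$. On that event $q_t\ge\PP(Z_2-Z_1>1/2)$. There are at least $\min\{T,\eta/4\}$ such rounds, which gives (b).

Part (c) is trivial if $n_1=0$. Otherwise consider the last round in which arm $1$ is played. At the start of that round its estimate is at least $(1-\Delta)(n_1-1)$. Since it has the largest score, no other estimate is smaller by more than $\eta$. Estimates never decrease, so (c) follows.
\end{proof}

\subsection{Optimality of the Exponent}

When the support is bounded, a bad arm that has fallen out of reach drifts back as the best arm accumulates loss. Either the bad arm is played soon after it returns, or it drifts in far enough to have a substantial probability. Both cases cost regret. We allow a little mass outside the interval so that the result also applies to unbounded supports.

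\begin{theorem}\label{thm:lower}
{\bf (Lower Bound for Polynomial Edges)} Let $a,b\ge1$, $c_0\in(0,1]$, $m=a+b$ and $T\ge N^{2m}$. Suppose that $\PP(Z_1\notin(0,1))\le1/(20NT)$, and that
\[
\PP(Z_1>1-z)\ge c_0z^a\quad\text{and}\quad\PP(Z_1<z)\ge c_0z^b\qquad\text{for }0<z\le1.
\]
Then $R_T^*\ge c\,(NT)^{(m+1)/(2m+1)}$, where $c=c_0^2\,4^{-m}/800$.
\end{theorem}

\begin{proof}
Define
\[
\delta=(NT)^{-1/(2m+1)}\le\frac1N,\qquad M=(NT)^{\frac{m+1}{2m+1}}=NT\delta^m\le T,\qquad d=\frac{\delta M}{100}=\frac{NT}{100M}.
\]
Suppose that $R_T(\eta)\le cM$ for some $\eta$. Lemma~\ref{lem:basic}(a) gives $1\le2cT$. Since $\PP(Z_2-Z_1>1/2)\ge c_0^24^{-m}$, part (b) gives $\min\{T,\eta\}\le M/100$, and so $\eta\le M/100$. Consider the instance with gap $1/2$, on which $B\le2cM$. For $i\ge2$, call
\[
y_{t,i}=\eta+\Lh_{t-1,1}-\Lh_{t-1,i}
\]
the \emph{depth} of arm $i$ in round $t$.

We first show that the depth is often positive. Let $\mathcal A$ be the event that all $NT$ sampled perturbations lie in $(0,1)$, so that $\PP(\mathcal A)\ge19/20$. On $\mathcal A$, arm $i$ is played only at positive depth. By \eqref{eq:mean} and Lemma~\ref{lem:basic}(c),
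\begin{equation}\label{eq:positive}
\EE\,\#\{t:y_{t,i}>0\}\ge\EE\sum_t\lh_{t,i}\ind\{y_{t,i}>0\}\ge\EE[\ind_{\mathcal A}\Lh_{T,i}]\ge\frac{19T}{40}-\frac{B+1}2-\eta.
\end{equation}

Next we show that the depth is rarely both positive and small. The plays of arm $i$ divide the other rounds into at most $n_i+1$ intervals. Within an interval the depth never decreases, and each play of arm $1$ raises it by at least $1/2$. Counting separately the rounds in which arm $1$ is not played, we get
\begin{equation}\label{eq:shallow}
\#\{t:0<y_{t,i}\le d\}\le(2d+1)(n_i+1)+(T-n_1).
\end{equation}
Let $k_t$ be the number of arms $i\ge2$ with $y_{t,i}>d$. Subtract the expectation of \eqref{eq:shallow} from \eqref{eq:positive} and average over $i$:
\begin{align*}
\frac1{N-1}\sum_t\EE k_t&\ge\frac{19T}{40}-\frac{3B+1}2-\eta-(2d+1)\Big(\frac B{N-1}+1\Big)\\
&\ge\frac{19T}{40}-4cT-\frac T{100}-\Big(\frac T{50}+5cT\Big)\ge\frac T4.
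\end{align*}
Here we used $B\le2cT$, $1\le2cT$, $d\le T/100$ and $2dB/(N-1)\le8cdM/N\le cT$.

Finally, we have $d\ge\eta\delta$. So an arm $i$ of depth greater than $d$ beats arm $1$ whenever $Z_1<\delta/2$ and $Z_i>1-\delta/2$. Since $1-(1-u)^k\ge ku/2$ when $ku\le1$, and $k_t\delta^a\le1$,
\[
q_t\ge c_0(\delta/2)^b\Big(1-\big(1-c_0(\delta/2)^a\big)^{k_t}\Big)\ge\tfrac12c_0^2(\delta/2)^mk_t.
\]
Summing over $t$ gives $B\ge c_0^22^{-m-4}NT\delta^m=c_0^22^{-m-4}M>2cM$, a contradiction.
\end{proof}

With $a=1/\alpha$ and $b=1/\beta$ we have $\rho=1/m$, so the exponent in Theorem~\ref{thm:lower} is exactly $\theta$. This gives the following result, whose details are checked in the appendix.

\begin{corollary}\label{cor:optimal}
{\bf (Optimality of the Exponents)}
\begin{enumerate}
\item[(a)] Let $a,b\ge1$, and let $\cD$ have density proportional to $z^{b-1}(1-z)^{a-1}$ on $(0,1)$. For $T\ge N^{2(a+b)}$,
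\[
R_T^*=\Theta\Big((NT)^{\frac{a+b+1}{2a+2b+1}}\Big),
\]
with constants depending only on $a$ and $b$.
\item[(b)] Let $\alpha\in(0,1)$. There is $c_\alpha>0$ such that, for every $N$ and $T\ge N^{2+2/\alpha}$, some distribution with support $[0,\infty)$, with $f$ and $h_\alpha$ bounded by $1+1/\alpha$, and with $Q\le2$, satisfies
\[
R_T^*\ge c_\alpha(NT)^{\frac{1+2\alpha}{2+3\alpha}}.
\]
\end{enumerate}
\end{corollary}

In (a), fixing $a$ and varying $b$ changes the exponent without changing the order of the hazard rate at the right endpoint. So the right tail alone does not determine the regret. In (b), the distribution depends on $N$ and $T$, but the constants that enter \eqref{eq:old} do not.

\subsection{Uniform Perturbation}

For the uniform distribution, the term $N\sqrt T$ in Corollary~\ref{cor:universal} dominates when $T\le N^4$. It comes from competition among the bad arms, and it is necessary too. Let $\log^*N$ be the number of times $\log_2$ must be applied to $N$ to obtain a number that is at most $1$.

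\begin{theorem}\label{thm:manyarms}
{\bf (Lower Bound for Many Arms)} There is an absolute constant $c>0$ such that, for the uniform distribution, all $N\ge3$ and all $T\ge1$,
\[
R_T^*\ge c\min\Big\{N\sqrt T,\ \frac T{(\log^*N)^2}\Big\}.
\]
\end{theorem}

We prove this in the appendix.

\begin{corollary}\label{cor:uniform}
{\bf (Exact Rate for Uniform)} For the uniform distribution and $T\ge N^2(\log^*N)^4$,
\[
R_T^*=\Theta\big((NT)^{3/5}+N\sqrt T\big).
\]
For smaller $T$ we have $cT/(\log^*N)^2\le R_T^*\le T$. All the constants are absolute.
\end{corollary}

\begin{proof}
The upper bound is Corollary~\ref{cor:universal}. For the lower bound, use Theorem~\ref{thm:lower} with $a=b=c_0=1$ if $T\ge N^4$, and Theorem~\ref{thm:manyarms} if $T<N^4$. The remaining case $N=2$, $T<16$ follows from Lemma~\ref{lem:basic}(a).
\end{proof}

\section{Arbitrary Perturbations}\label{sec:all}

In this section $\cD$ need not have a density or a mean. The main difficulty comes from atoms, which make $p_i(x)$ discontinuous at every scale $\eta$.

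With full information, meaning $\lh_t=\ell_t$, an atom always leads to linear regret. Take two arms with losses $(\frac12,0),(0,1),(1,0),(0,1),\dots$. From the second round on, the leader has loss $1$, and it is played with probability at least $\frac12+\frac12\PP(Z_1=Z_2)$. The better arm has total loss at most $T/2$.

With bandit feedback, the estimates are random. We will show that an oblivious adversary cannot hold them near a discontinuity while assigning them losses.

\subsection{Anti-concentration of the Estimates}

The variance of an estimate depends on the past, so we need a small-ball bound for martingales. The case $v_t\equiv1$ of the next lemma is known up to constants \citep{GPZ14,AZ16}. The appendix gives a direct proof by comparison with a Gaussian kernel, in the spirit of the test function method of \citet{AZ16}.

\begin{lemma}\label{lem:smallball}
Let $J\ge1$ and $\gamma=1/(16J^3)$, and let $v_1,\dots,v_n\in[0,1]$ be deterministic. Let $\xi_1,\dots,\xi_n$ be martingale differences such that $|\xi_t|\le J\sqrt{v_t}$ and the conditional variance of $\xi_t$ is at least $v_t/J$. Then for every $z\in\RR$,
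\[
\PP\Big(\Big|z+\sum_{t=1}^n\xi_t\Big|\le J\Big)\le2\Big(1+\sum_{t=1}^nv_t\Big)^{-\gamma}.
\]
\end{lemma}

\subsection{Necessary and Sufficient Condition for Sublinear Regret}

We say that $\cD$ has \emph{atoms at both ends} if its support is bounded and the smallest and largest points of the support both have positive probability. This includes point masses.

\begin{theorem}\label{thm:all}
{\bf (Characterization of Sublinear Regret)} Fix $N\ge2$ and any distribution $\cD$ on $\RR$.
\begin{enumerate}
\item[(a)] If $\cD$ has atoms at both ends, then $R_T^*\ge cT$ for all $T$, where $c>0$ depends only on $\cD$ and $N$.
\item[(b)] Otherwise, $R_T(\eta_T)/T\to0$ for every sequence of scales with $\eta_T\to\infty$ and $\eta_T/T\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Shift and scale $\cD$ so that its endpoints are $0$ and $1$, or so that it is a point mass at $0$. Let $\mu$ be the smaller of the endpoint masses. If $p_i(x)>0$, then arm $i$ has a largest score when $Z_i$ is at the top of the support and all the other perturbations are at the bottom. So every positive $p_i(x)$ is at least $1/K$, where $K=N\mu^{-N}$.

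On the instance with gap $1/2$, Lemma~\ref{lem:basic}(c) gives $Kn_2\ge\Lh_{T,2}\ge(n_1-1)/2-\eta$. Taking expectations and using Lemma~\ref{lem:basic}(a),
\[
T\le(2K+1)B+1+2\eta\le(4K+4)R_T(\eta)+2\eta.
\]
This proves the claim for $\eta\le T/4$. It also covers the point mass, for which the algorithm does not depend on $\eta$. In the remaining case, Lemma~\ref{lem:basic}(b) gives $R_T(\eta)\ge\mu^2T/32$.
\end{proof}

\begin{proof}[Proof of (b)]
Write $\eta=\eta_T$. The first term in Lemma~\ref{lem:decomp} is $o(T)$ by dominated convergence. It remains to bound the divergence penalties, uniformly over loss sequences.

\emph{Step 1: choice of constants.} Fix $\epsilon>0$. Let $W=Z_1-Z_2$, and let $w^*\in(0,\infty]$ be the diameter of the support of $\cD$. By hypothesis, $\PP(W\ge y)\to\PP(W=w^*)=0$ as $y\uparrow w^*$. Choose $0<y<y'<w^*$ with $\PP(W\ge y)\le\epsilon$, and define $K<\infty$ by
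\[
1/K=\PP\Big(Z_1-\max_{j\ge2}Z_j>y'\Big)>0.
\]
Let $A$ be the finite set of atoms of $W$ with mass at least $\epsilon$. Under the law of $W$ restricted to $\RR\setminus A$, every point of $[-\infty,\infty]$ has a neighborhood of mass less than $\epsilon$. By compactness, there is $\delta>0$ such that
\begin{equation}\label{eq:interval}
\PP(W\in I)\le\epsilon\quad\text{for every closed interval $I$ of length at most $2\delta$ that misses $A$.}
\end{equation}
Fix an integer $n\ge1$, and take $T$ so large that $K/\eta\le\delta$ and $\eta y+(n+1)K\le\eta y'$.

The \emph{lag} of arm $j$ at $x$ is $x_j-\min_kx_k$. Call the arm \emph{close} if its lag is at most $\eta y+K$. We use two facts.
\begin{enumerate}
\item[(i)] If the lag of $j$ is at most $\eta y'$, then $p_j(x)\ge1/K$. This is immediate from the definition of $K$.
\item[(ii)] If $j$ is not close, then $\PP(X_j\ge\max_kX_k-K)\le\epsilon$. Indeed, this event implies $Z_j-Z_k\ge y$ for a fixed arm $k$ of lag zero.
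\end{enumerate}

\emph{Step 2: the penalty is small away from the discontinuities.} Let $x=\Lh_{t-1}$. If arm $i$ is not close, then $D_{t,i}\le\epsilon$ by \eqref{eq:trivial} and (ii). If it is close, then $\ell_{t,i}/p_{t,i}\le K$ by (i), and so
\[
D_{t,i}\le\ell_{t,i}\big(p_i(x)-p_i(x+K\ee_i)\big)\le\ell_{t,i}\sum_{j\ne i}\PP\Big(X_i=\max_kX_k,\ X_j\ge X_i-K\Big).
\]
The $j$th probability is at most $\epsilon$ if $j$ is not close. It is also at most $\PP(|\eta W-(x_i-x_j)|\le K)$. For $a\in A$, let $E_t^{ija}$ be the event that $i$ and $j$ are both close at $\Lh_{t-1}$ and $|\Lh_{t-1,i}-\Lh_{t-1,j}-\eta a|\le K$. By \eqref{eq:interval}, in all cases
\begin{equation}\label{eq:events}
D_{t,i}\le N\epsilon+\sum_{j\ne i}\sum_{a\in A}\ell_{t,i}\ind\{E_t^{ija}\}.
\end{equation}

\emph{Step 3: little loss is assigned near a discontinuity.} Fix $i\ne j$, $a\in A$, and a block of at most $n$ consecutive rounds. Suppose that $E_t^{ija}$ first occurs within the block in round $\tau$, and condition on $i_1,\dots,i_{\tau-1}$.

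While $p_{t,i}\ge1/K$, the lag of $i$ grows by at most $K$ per round, because $\min_k\Lh_{t,k}$ never decreases. The same holds for $j$. By induction and (i), we have $p_{t,i},p_{t,j}\ge1/K$ in every round $t\ge\tau$ of the block. For these rounds set
\[
\xi_t=(\lh_{t,i}-\lh_{t,j})-(\ell_{t,i}-\ell_{t,j}),\qquad v_t=\tfrac14(\ell_{t,i}+\ell_{t,j})^2,\qquad V_t=\sum_{s=\tau}^tv_s.
\]
By \eqref{eq:mean}, the $\xi_t$ are martingale differences. Both $\lh_{t,i}-\lh_{t,j}$ and its mean lie in $[-K\ell_{t,j},K\ell_{t,i}]$, so $|\xi_t|\le2K\sqrt{v_t}$. We have $1/p_{t,i}-1\ge p_{t,j}\ge1/K$, and likewise with $i$ and $j$ exchanged. So the conditional variance of $\xi_t$ is
\[
\frac{\ell_{t,i}^2}{p_{t,i}}+\frac{\ell_{t,j}^2}{p_{t,j}}-(\ell_{t,i}-\ell_{t,j})^2\ge\frac{\ell_{t,i}^2+\ell_{t,j}^2}K\ge\frac{v_t}{2K}.
\]
Because the adversary is oblivious, the $v_t$ are deterministic, and $\Lh_{t-1,i}-\Lh_{t-1,j}$ equals $\sum_{s=\tau}^{t-1}\xi_s$ plus a number fixed by the conditioning. Apply Lemma~\ref{lem:smallball} with $J=2K$. The conditional probability of $E_t^{ija}$ is at most $2(1+V_{t-1})^{-\gamma}$, where $\gamma\le1/16$ depends only on $K$.

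Now use $\ell_{t,i}\le2\sqrt{v_t}$, $1+V_{t-1}\ge V_t$ and the Cauchy--Schwarz inequality. The conditional expectation of $\sum_t\ell_{t,i}\ind\{E_t^{ija}\}$ over the block is at most
\[
4\sum_{t:\,v_t>0}\sqrt{v_t}\,V_t^{-\gamma}\le4\sqrt n\Big(\sum_{t:\,v_t>0}v_tV_t^{-2\gamma}\Big)^{1/2}\le4\sqrt n\Big(\int_0^nu^{-2\gamma}\,du\Big)^{1/2}\le5n^{1-\gamma}.
\]

\emph{Step 4: conclusion.} Divide the rounds into $\lceil T/n\rceil$ blocks and sum \eqref{eq:events}. None of the constants depends on the losses, so
\[
\limsup_{T\to\infty}\frac{R_T(\eta_T)}T\le N^2\epsilon+5N^2|A|\,n^{-\gamma}.
\]
The set $A$ and the exponent $\gamma$ do not depend on $n$. Let $n\to\infty$ and then $\epsilon\to0$.
\end{proof}

\section{Conclusion and Future Work}

A hazard rate condition is not needed for FTPL to have sublinear regret with bandit feedback, and it is not needed for a polynomial rate. Every bounded density with a finite mean gives the exponent $3/5$ or better, and the uniform distribution attains this worst case. Between $1/2$ and $3/5$, the optimal exponent depends symmetrically on the two tails.

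Some questions remain. Theorem~\ref{thm:all} gives no rate, and we do not know the order of the regret for geometric or Poisson perturbations. That theorem concerns rescalings of a fixed distribution, so it does not cover time-varying schemes such as the random walk perturbation of \citet{DLN13}. We have shown that the term $A_2$ in Theorem~\ref{thm:master} is necessary for the uniform distribution, but we have not determined its optimal form for general $\alpha$ and $\beta$.

\appendix

\section{Proofs}

\subsection{Proof of Corollary~\ref{cor:gaussian}}

\begin{proof}
For $z\ge0$ we have the Mills ratio bound $f(z)/\Fb(z)\le z+1$ \citep[see][]{Baricz08} and the tail bound $\Fb(z)\le e^{-z^2/2}$. Hence $h_{\alpha,1}(z)\le(z+1)e^{-\alpha z^2/2}\le2/\sqrt\alpha$. For $z<0$ we have $h_{\alpha,1}(z)\le2f(z)\le1$.

Apply Theorem~\ref{thm:master} with $\alpha=1/\log(NT)$, $\beta=1$, $C=2/\sqrt\alpha$ and $Q=\sqrt{2\log N}$. Since $N^\alpha\le e$ and $u^{1-\alpha}\le1+u$, we have $\kappa\le1+\sup_u(e(1+u)-e^u)=1+e$. Also $0\le\theta-1/2\le\alpha/4$ and $CQ\ge1$. So $A_1$ and $A_2$ are both $O(\sqrt{CQNT})$, which is the stated bound when $T\ge N$.
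\end{proof}

\subsection{Proof of Corollary~\ref{cor:optimal}}

\begin{proof}
(a) On $(0,1)$, the ratios $F(z)/z^b$ and $\Fb(z)/(1-z)^a$ lie between two positive constants. So Theorem~\ref{thm:lower} applies, and $h_{1/a,1/b}$ is bounded. In Theorem~\ref{thm:master} we may take $Q=1$. Then $A_2=O(N\sqrt T)$, and $N\sqrt T\le(NT)^\theta$ when $T\ge N^{2(a+b)}$.

(b) Let $\epsilon=1/(20NT)$, and for $z\ge0$ define
\[
\Fb(z)=(1-\epsilon)(1-z)_+^{1/\alpha}+\epsilon e^{-z}.
\]
The first component is supported on $[0,1]$ and contributes at most $\alpha^{-1}\Fb(z)^{1-\alpha}$ to $f(z)$. The second satisfies $\epsilon e^{-z}\max\{1,z\}^\alpha\le(\epsilon e^{-z})^{1-\alpha}\le\Fb(z)^{1-\alpha}$. Therefore
\[
f(z)\max\{1,z\}^\alpha\le(1+1/\alpha)\Fb(z)^{1-\alpha},
\]
which bounds $f$, $h_\alpha$ and $h_{\alpha,1}$. Moreover, $\EE\max_jZ_j\le1+N\epsilon\le2$. Theorem~\ref{thm:lower} applies with $a=1/\alpha$, $b=1$ and $c_0=1/2$.
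\end{proof}

\subsection{Proof of Theorem~\ref{thm:manyarms}}

If the regret on an instance with a small gap is small, then the smallest estimate among the bad arms must grow at a rate close to $1$. But these arms then have small probabilities, so their estimates are noisy, and the noise slows the growth of their minimum. We measure the slowdown with a quadratically smoothed minimum, at $O(\log^*N)$ different levels of smoothing.

\begin{proof}
Let $s_0=1$ and $s_{k+1}=e^{s_k/2}$. Since $s_{k+1}\ge(e/2)s_k$, we have $\sum_k1/s_k\le4$. Let $k^*$ be the smallest positive integer with $s_{k^*-1}\ge N$. Once $s_k\ge8$ we have $s_{k+1}/4\ge2^{s_k/4}$, so $k^*=O(\log^*N)$. Set
\[
n=N-1,\qquad M=\min\Big\{N\sqrt T,\ \frac T{(k^*)^2}\Big\},\qquad\Delta=\frac1{100}\sqrt{\frac MT}.
\]
It suffices to show that $R_T(\eta)>\Delta^2T/64$ for every $\eta$. Suppose that this fails for some $\eta$. Since $\PP(Z_2-Z_1>1/2)=1/8$, Lemma~\ref{lem:basic} gives $1\le\Delta^2T$ and $\eta\le\Delta^2T$. In particular,
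\begin{equation}\label{eq:small}
\Delta k^*\le10^{-2},\qquad\eta\Delta^2\le\Delta^4T\le10^{-8}N^2\le4\cdot10^{-8}n^2.
\end{equation}
Consider the instance with gap $\Delta$, on which $B\le\Delta T$. By Lemma~\ref{lem:basic}(c),
\begin{equation}\label{eq:deficit}
T-\EE\min_{i\ge2}\Lh_{T,i}\le\Delta T+B+1+\eta\le4\Delta T.
\end{equation}

\emph{Step 1: there are many good pairs.} In round $t$, rank the arms $2,\dots,N$ from $1$ to $n$ in increasing order of $\Lh_{t-1,i}$, breaking ties by index. Call a pair $(t,i)$ with $i\ge2$ \emph{good} if the rank of $i$ exceeds $n/2$, $p_{t,i}>0$ and $q_t\le8\Delta$. By \eqref{eq:mean}, \eqref{eq:deficit} and Markov's inequality,
\[
\EE\,\#\{t:p_{t,i}=0\}=T-\EE\Lh_{T,i}\le4\Delta T,\qquad\EE\,\#\{t:q_t>8\Delta\}\le T/8.
\]
So the expected number of good pairs is at least $nT(\frac12-4\Delta-\frac18)\ge nT/4$.

\emph{Step 2: good pairs have small probabilities.} Let $(t,i)$ be good, let $x=\Lh_{t-1}$, and define
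\[
S_{t,i}=\frac1\eta\sum_{j\ge2}(x_i-x_j)_+.
\]
Since $p_{t,i}>0$, we have $x_i-x_j<\eta$ for all $j$, and hence $S_{t,i}\le N$. We claim that
\begin{equation}\label{eq:pbound}
p_{t,i}\le\frac{16\Delta}n\,e^{-S_{t,i}}.
\end{equation}
Let $F_j$ be the distribution function of the score $X_j$, which is uniform on $[-x_j,\eta-x_j]$. Take $y<\eta-x_i$ with $\prod_kF_k(y)>0$. For an arm $j$ with $x_j\le x_i$, the density of winning with score $y$ is $\prod_kF_k(y)/(y+x_j)$. This is at least the corresponding density for arm $i$. Let $r$ be the rank of $i$ and let $Y=\max_{j\ge2}X_j$. Summing over the arms of rank at most $r$ gives
\[
r\,p_{t,i}\le\PP(X_1<Y\le\eta-x_i)=\EE\big[F_1(Y)\ind\{Y\le\eta-x_i\}\big]\le q_t\,\PP(Y\le\eta-x_i).
\]
The last step holds because $\EE F_1(Y)=q_t$, and a nondecreasing and a nonincreasing function of $Y$ have nonpositive covariance. Finally,
\[
\PP(Y\le\eta-x_i)=\prod_{j\ge2}\Big(1-\frac{(x_i-x_j)_+}\eta\Big)\le e^{-S_{t,i}}.
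\]
Since $r>n/2$ and $q_t\le8\Delta$, this proves \eqref{eq:pbound}.

\emph{Step 3: good pairs slow down the minimum.} For $\sigma>0$, define
\[
\Lambda(x)=\min_w\sum_{j\ge2}\Big(w_jx_j+\frac\sigma2w_j^2\Big),
\]
where $w$ ranges over probability vectors on $\{2,\dots,N\}$. Then $\Lambda(x)-\Lambda(0)\ge\min_{j\ge2}x_j$. The minimizer is $w_j=(\lambda-x_j)_+/\sigma$, where $\lambda$ solves $\sum_{j\ge2}(\lambda-x_j)_+=\sigma$. Keeping the same $w$ shows that
\begin{equation}\label{eq:linear}
\Lambda(x+s\ee_i)-\Lambda(x)\le sw_i\qquad\text{for all }i\ge2\text{ and }s\ge0.
\end{equation}

Now let $x=\Lh_{t-1}$, and suppose that $(t,i)$ is good and $\eta S_{t,i}\le\sigma/2$. From
\[
\sigma=\sum_{j\ge2}(\lambda-x_j)_+\le n(\lambda-x_i)_++\eta S_{t,i}
\]
we get $w_i\ge1/(2n)$. Let $j$ be the arm of rank $1$. Since $n\ge2$, it differs from $i$. We have $w_j\ge w_i>0$, so $x_i+\sigma w_i=x_j+\sigma w_j=\lambda$. Moving the mass $\zeta=\frac12\min\{1/n,s/\sigma\}$ from $i$ to $j$ therefore gives
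\[
\Lambda(x+s\ee_i)-\Lambda(x)\le s(w_i-\zeta)+\sigma\zeta^2\le s\Big(w_i-\frac\zeta2\Big).
\]
Use this with $s=1/p_{t,i}$, and use \eqref{eq:linear} for the other arms. Plays of arm $1$ do not change $\Lambda$. We obtain
\[
\EE[\Lambda(\Lh_t)-\Lambda(\Lh_{t-1})\mid i_1,\dots,i_{t-1}]\le1-\frac1{4n}\sum_{\substack{i:\ (t,i)\text{ good}\\ \eta S_{t,i}\le\sigma/2}}\min\Big\{1,\frac n{\sigma p_{t,i}}\Big\}.
\]
Summing over $t$ and applying \eqref{eq:deficit} shows that, for every $\sigma>0$,
\begin{equation}\label{eq:budget}
\EE\sum_{\substack{(t,i)\text{ good}\\ \eta S_{t,i}\le\sigma/2}}\min\Big\{1,\frac n{\sigma p_{t,i}}\Big\}\le16\Delta nT.
\end{equation}

\emph{Step 4: there are few good pairs.} The \emph{level} of a good pair is the smallest $k$ with $S_{t,i}\le s_k$. It lies in $\{0,\dots,k^*-1\}$. At level $k$ we have $e^{-S_{t,i}}\le s_k^{-2}$. With $\sigma=2\eta s_k$, the bound \eqref{eq:pbound} gives
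\[
\frac{\sigma p_{t,i}}n\le\frac{32\eta\Delta}{n^2s_k}.
\]
By \eqref{eq:budget}, the expected number of good pairs of level $k$ is at most $16\Delta nT\big(1+32\eta\Delta/(n^2s_k)\big)$. Summing over $k$ and using \eqref{eq:small}, the expected number of good pairs is at most
\[
nT\Big(16\Delta k^*+\frac{2048\,\eta\Delta^2}{n^2}\Big)<\frac{nT}4.
\]
This contradicts Step 1.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:smallball}}

\begin{proof}
Let $\nu=4J^2$ and $U(x,s)=s^{-\gamma}\exp(-x^2/(2\nu s))$. Let $s\ge1$ and $v\in[0,1]$. Suppose that $\xi$ has mean zero, $|\xi|\le J\sqrt v$ and $\EE\xi^2\ge v/J$. We claim that
\begin{equation}\label{eq:super}
\EE\,U(x+\xi,s)\le U(x,s+v).
\end{equation}
By the Cauchy--Schwarz inequality,
\[
\EE\,U(x+\xi,s)\le U(x,s)\big(\EE e^{-2x\xi/(\nu s)}\big)^{1/2}\big(\EE e^{-\xi^2/(\nu s)}\big)^{1/2}.
\]
Hoeffding's lemma, $\EE e^{\lambda\xi}\le e^{\lambda^2J^2v/2}$, bounds the first square root by $\exp(x^2v/(4\nu s^2))$. Since $e^{-u}\le1-u/2$ on $[0,1]$, the second is at most $\exp(-v/(4J\nu s))=e^{-\gamma v/s}$. Now \eqref{eq:super} follows from
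\[
\frac1s-\frac v{2s^2}\ge\frac1{s+v}\qquad\text{and}\qquad se^{v/s}\ge s+v.
\]
Apply \eqref{eq:super} conditionally to $\xi_n,\xi_{n-1},\dots,\xi_1$ in turn. This gives
\[
\EE\,U\Big(z+\sum_t\xi_t,\ 1\Big)\le U\Big(z,\ 1+\sum_tv_t\Big)\le\Big(1+\sum_tv_t\Big)^{-\gamma}.
\]
For $|x|\le J$ we have $U(x,1)\ge e^{-1/8}>1/2$, so the lemma follows from Markov's inequality.
\end{proof}

\end{document}
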